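# A Short Convergence Proof for a Distributed Zeroth-order Primal–Dual Algorithm, and a Counterexample for Its Powerball Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Bailey state three bounds for the distributed zeroth-order algorithm ZODIAC-PB with powerball exponent $\gamma\in[\frac12,1]$: a stationarity rate $\mathcal O(\sqrt{p/(nT)})$, a bounded optimality gap, and a consensus rate $\mathcal O(n/T)$. Their theorem cannot be proved in full, because the first two bounds are false for every $\gamma<1$. We give a deterministic convex counterexample in one dimension. We prove all the rest, namely the three bounds for $\gamma=1$ and the consensus bound for every $\gamma$, under the original assumptions and parameter ranges. The proof is self-contained and has explicit constants. It replaces the four-term Lyapunov function of the original analysis by two scalar contractions.

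## I. Introduction

We consider $n\ge2$ agents on a network who use sampled function values to solve

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)], \tag{1}
$$

where the $F_i$ are smooth and possibly nonconvex. The zeroth-order (ZO) algorithm ZODIAC-PB of Zhang and Bailey [1] applies the map $a\mapsto\operatorname{sgn}(a)|a|^\gamma$ to a coordinate gradient estimate and feeds the result to a primal–dual iteration. For $\gamma=1$ it is the algorithm ZODIAC of [2]. Our subject is Theorem 1 of [1], restated in (7) below.

The analyses in [1], [2] use a four-term Lyapunov function in which the dual variable is shifted by the local gradients. Yi et al. [3] obtained the rate $\mathcal O(\sqrt{p/(nT)})$ for the same iteration with $\gamma=1$ and spherical sampling.

The methods closest to ours are the first-order analyses of Tang et al. [4] and of Alghunaim and Yuan [5], which split the iteration along the eigenvectors of the network. The analysis in [5] needs no similarity assumption on the local costs. To achieve this, it shifts the dual variable, applies a similarity transformation, and estimates the resulting gradient increments. We borrow the eigenvector splitting and omit those three steps. We combine it with the usual descent argument for the network average [6] and with a small-gain argument, a tool used for distributed optimization in [7].

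Nonlinear maps of local gradients are known to cause bias; see [8] for the sign map and [9] for clipping. For the powerball map, Zhang et al. [10] point out that transforming before averaging can reverse the average direction, and they design a different algorithm to avoid this. Their comparison table still lists the rate claimed in [1]. Our counterexample applies their observation to the actual iterates of ZODIAC-PB.

This paper makes three contributions.

1) We give a short proof of all three bounds of [1, Theorem 1] for $\gamma=1$. The network and the dual variable enter only through one deterministic inequality, Lemma 2.

2) The same proof gives the consensus bound for every $\gamma\in[\frac12,1]$, without assuming that the transformed estimate is unbiased.

3) We disprove the other two bounds for every $\gamma\in[\frac12,1)$. In their place we prove stationarity up to an error floor, whose order in the noise and heterogeneity level cannot be improved.

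Section II fixes the setting. Section III contains the convergence proof, Section IV treats the failure for $\gamma<1$, and Section V concludes.

**Notations:** $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the $\ell_q$ norm is $\|\cdot\|_q$, and $e_j$ is the $j$th unit vector. Local vectors $z_{1,k},\dots,z_{n,k}$ have mean $\bar z_k$ and concatenation $\boldsymbol z_k$. Expectation conditional on the samples drawn before iteration $k$ is $\mathbb E_k$. The average over agents, time and randomness is

$$
\mathsf A[z_{i,k}]=\frac1{nT}\sum_{i=1}^n\sum_{k=0}^{T-1}\mathbb E[z_{i,k}].
$$

## II. Preliminaries

### A. Graph Theory

Let $L$ be the Laplacian of the weighted undirected communication graph. Its largest eigenvalue is $\rho(L)$ and its smallest positive eigenvalue is $\rho_2(L)$. The matrix $L$ is symmetric and positive semidefinite. For a connected graph, its kernel consists of the constant vectors.

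### B. Smooth Function

A function $F$ is $L_f$-smooth if its gradient is $L_f$-Lipschitz. In that case

$$
|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le\tfrac{L_f}2\|y-x\|^2. \tag{2}
$$

### C. Gradient Approximation

At iteration $k$, agent $i$ draws a sample $\xi_{i,k}$ and a uniformly random set of $n_c$ coordinates. All draws are independent. Let $P_{i,k}$ be the projection onto the chosen coordinates. Let $d_{i,k}\in\mathbb R^p$ have $j$th entry

$$
\frac{F_i(x+\delta e_j,\xi)-F_i(x,\xi)}{\delta}\quad\text{(Option 1)}
\qquad\text{or}\qquad
\frac{F_i(x+\delta e_j,\xi)-F_i(x-\delta e_j,\xi)}{2\delta}\quad\text{(Option 2)},
$$

evaluated at $(x,\delta,\xi)=(x_{i,k},\delta_{i,k},\xi_{i,k})$. The agent computes only the chosen entries and forms

$$
g^e_{i,k}=rP_{i,k}d_{i,k},\qquad r=p/n_c .
$$

All our results cover both options and every $n_c\in[p]$.

### D. Powerball Term

For $\gamma\in[\frac12,1]$, let $\sigma(a,\gamma)=\operatorname{sgn}(a)|a|^\gamma$, acting entrywise on vectors. Put

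$$
u_{i,k}=\sigma(g^e_{i,k},\gamma),\qquad m_{i,k}=r^{-1}\sigma(rd_{i,k},\gamma).
$$

Then $u_{i,k}=rP_{i,k}m_{i,k}$. The projection $P_{i,k}$ is independent of $m_{i,k}$ and of the past, and its mean is $I_p/r$. Hence

$$
\mathbb E_k u_{i,k}=\mathbb E_k m_{i,k},\qquad \mathbb E_k\|u_{i,k}\|^2=r\,\mathbb E_k\|m_{i,k}\|^2. \tag{3}
$$

For $\gamma=1$ we have $m_{i,k}=d_{i,k}$.

### E. Assumptions

We use the five assumptions of [1].

**Assumption 1.** The communication graph is connected.

**Assumption 2.** The function $f$ attains a finite minimum $f^*$.

**Assumption 3.** Each $F_i(\cdot,\xi_i)$ is almost surely $L_f$-smooth.

**Assumption 4.** Every coordinate of $\nabla F_i(x,\xi_i)-\nabla f_i(x)$ has second moment at most $\zeta^2$. In particular, $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma_1^2:=p\zeta^2$ for all $i$ and $x$.

**Assumption 5.** $\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_2^2$ for all $i$ and $x$.

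Taking expectations in (2) shows that $\mathbb E\nabla F_i(x,\xi_i)=\nabla f_i(x)$. Thus $f_i$ and $f$ are $L_f$-smooth, and

$$
\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f(x)\|^2\le\sigma_3^2:=\sigma_1^2+\sigma_2^2. \tag{4}
$$

## III. Algorithm

### A. Algorithm Description

ZODIAC-PB starts from given points $x_{i,0}$ and from $v_{i,0}=0$, and iterates

$$
\begin{aligned}
x_{i,k+1}&=x_{i,k}-\eta\Big(\alpha\sum_{j}L_{ij}x_{j,k}+\beta v_{i,k}+u_{i,k}\Big),\\
v_{i,k+1}&=v_{i,k}+\eta\beta\sum_jL_{ij}x_{j,k}.
\end{aligned} \tag{5}
$$

For a horizon $T$, the parameters prescribed in [1] are

$$
\begin{gathered}
\eta=\sqrt{\frac n{pT}},\quad \beta=\frac{\kappa_2}\eta,\quad \alpha=\kappa_1\beta,\quad 0<\delta_{i,k}\le\frac{\kappa_\delta}{(pn(k+1))^{1/4}},\\
\kappa_1>1+\frac1{\rho_2(L)},\quad 0<\kappa_2<\min\Big\{\frac{(\kappa_1-1)\rho_2(L)-1}{\rho(L)+(2\kappa_1^2+1)\rho(L)^2+1},\frac15\Big\}.
\end{gathered} \tag{6}
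$$

### B. Convergence Analysis

Write

$$
X=\mathsf A\big[\|x_{i,k}-\bar x_k\|^2\big],\qquad \Delta_k=\mathbb E f(\bar x_k)-f^*,\qquad X_0=\frac1n\sum_i\|x_{i,0}-\bar x_0\|^2.
$$

Theorem 1 of [1] asserts that, under Assumptions 1–5 and (6), for $T>n^3/p$,

$$
\mathsf A\big[\|\nabla f(\bar x_k)\|_{1+\gamma}^2\big]=\mathcal O\big(\sqrt{p/(nT)}\big)+\mathcal O(n/T), \tag{7a}
$$

$$
\Delta_T=\mathcal O(1), \tag{7b}
$$

$$
X=\mathcal O(n/T). \tag{7c}
$$

As in the proof in [1], the quantities $L_f,\sigma_1,\sigma_2,\kappa_1,\kappa_2,\kappa_\delta,\Delta_0,X_0$ count as constants. Define

$$
C=\frac{\Delta_0}{L_f}+L_f\kappa_\delta^2+X_0+4\sigma_3^2+4,\qquad T_0=128L_f^2\max\Big\{\frac n{\kappa_2^2},\frac pn\Big\}.
$$

**Theorem 1.** *Under Assumptions 1–5 and (6), the bound (7c) holds for every $\gamma\in[\frac12,1]$, and (7a) and (7b) hold for $\gamma=1$. For $T\ge T_0$ the constants are explicit. For every $\gamma$,*

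$$
X\le\frac{16C}{\kappa_2^2}\,\frac nT, \tag{8}
$$

*and for $\gamma=1$,*

$$
\mathsf A\big[\|\nabla f(\bar x_k)\|^2\big]\le3L_fC\sqrt{\frac p{nT}}+\frac{32L_f^2C}{\kappa_2^2}\,\frac nT,
\qquad
\Delta_T\le\frac32L_fC+\frac{16L_f^2C}{\kappa_2^2}\sqrt{\frac{n^3}{pT}}. \tag{9}
$$

The proof uses two lemmas. Throughout, $\epsilon=\sqrt{p/(nT)}$, so that

$$
\frac1{\eta T}=\frac{\eta p}n=\epsilon,\qquad \eta^2p=\frac nT .
$$

The first lemma is the standard finite-difference estimate.

**Lemma 1.** *Let $R=L_f^2(\kappa_\delta^2\epsilon+2X)$. Then*

$$
\mathsf A\big[\|\mathbb E_k\bar d_k-\nabla f(\bar x_k)\|^2\big]\le R,\qquad
\mathsf A\big[\|d_{i,k}-\nabla f(\bar x_k)\|^2\big]\le2R+2\sigma_3^2 .
$$

*Proof.* By (2), each entry of $d_{i,k}$ is within $L_f\delta_{i,k}/2$ of the corresponding entry of $\nabla F_i(x_{i,k},\xi_{i,k})$. So $b_{i,k}=d_{i,k}-\nabla F_i(\bar x_k,\xi_{i,k})$ satisfies

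$$
\|b_{i,k}\|^2\le\tfrac12L_f^2p\,\delta_{i,k}^2+2L_f^2\|x_{i,k}-\bar x_k\|^2.
$$

Since $\sum_{k<T}(k+1)^{-1/2}\le2\sqrt T$, we get $\mathsf A[\|b_{i,k}\|^2]\le R$. The first claim follows from $\mathbb E_k\bar d_k-\nabla f(\bar x_k)=\mathbb E_k\bar b_k$ and Jensen's inequality. The second follows from (4). ∎

**Lemma 2.** *Under Assumption 1 and (6), the recursion (5) with arbitrary inputs $u_{i,k}$ satisfies*

$$
\sum_{k<T}\sum_i\|x_{i,k}-\bar x_k\|^2\le\frac8{\kappa_2^2}\Big(nX_0+\eta^2\sum_{k<T}\|\boldsymbol u_k\|^2\Big).
$$

*Proof.* Take a unit eigenvector of $L\otimes I_p$ with eigenvalue $\lambda>0$. Let $y_k,z_k,\omega_k$ be the components of $\boldsymbol x_k,\boldsymbol v_k,\eta\boldsymbol u_k$ along it.

The polynomial $\tau^2-\kappa_1\lambda\tau+\lambda$ is positive at $0$. It is negative at $1$, because $\kappa_1>1+1/\lambda$. It therefore has roots $0<s<1<t$, with $s+t=\kappa_1\lambda$ and $st=\lambda$. Moreover, (6) gives $\kappa_2<1/(2\kappa_1\rho(L))$, so $\kappa_2t<1$.

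In these terms, (5) reads

$$
y_{k+1}=(1-\kappa_2(s+t))y_k-\kappa_2z_k-\omega_k,\qquad z_{k+1}=z_k+\kappa_2st\,y_k .
$$

Set $w_k=y_k+z_k/s$. Then $w_0=y_0$ and

$$
w_{k+1}=(1-\kappa_2s)w_k-\omega_k,\qquad y_{k+1}=(1-\kappa_2t)y_k-\kappa_2s\,w_k-\omega_k .
$$

Regard $w,y,\omega$ as vectors indexed by $0\le k<T$. The triangle inequality gives $\|w\|\le|y_0|+(1-\kappa_2s)\|w\|+\|\omega\|$, that is, $\kappa_2s\|w\|\le|y_0|+\|\omega\|$. In the same way,

$$
\kappa_2t\|y\|\le|y_0|+\kappa_2s\|w\|+\|\omega\|\le2(|y_0|+\|\omega\|).
$$

As $t>1$, we obtain $\|y\|^2\le8\kappa_2^{-2}(y_0^2+\|\omega\|^2)$. Sum this over an orthonormal eigenbasis of the range of $L\otimes I_p$, which is the orthogonal complement of the consensus subspace. ∎

*Proof of Theorem 1.* We have $\|u_{i,k}\|^2\le p+r^2\|d_{i,k}\|^2$ and

$$
\|d_{i,k}\|\le\|\nabla F_i(0,\xi_{i,k})\|+L_f\|x_{i,k}\|+L_f\sqrt p\,\kappa_\delta .
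$$

By induction on $k$, all expectations below are finite. For a given problem, the finitely many horizons $T<T_0$ therefore affect only the constants in (7). It remains to prove (8) and (9) for $T\ge T_0$.

Using (3), define

$$
U=\tfrac1p\mathsf A\big[\|u_{i,k}\|^2\big]=\tfrac1{n_c}\mathsf A\big[\|m_{i,k}\|^2\big].
$$

Lemma 2 gives

$$
X\le\frac{8(X_0+nU)}{\kappa_2^2T}. \tag{10}
$$

*(i) Descent.* The columns of $L$ sum to zero, so $\bar v_k=0$ and $\bar x_{k+1}=\bar x_k-\eta\bar u_k$. Let $h_k=\mathbb E_k\bar u_k=\mathbb E_k\bar m_k$ and

$$
J=\mathsf A[\langle\nabla f(\bar x_k),h_k\rangle]=\mathsf A[\langle\nabla f(\bar x_k),m_{i,k}\rangle].
$$

The agents sample independently, so $\mathbb E_k\|\bar u_k\|^2\le\|h_k\|^2+n^{-2}\sum_i\mathbb E_k\|u_{i,k}\|^2$. Apply (2) to $f$ at $\bar x_k$ and $\bar x_{k+1}$, take expectations, sum over $k<T$, and multiply by $2/(\eta T)$. This gives

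$$
2\epsilon\Delta_T+2J\le2\epsilon\Delta_0+L_f\eta\,\mathsf A\big[\|h_k\|^2\big]+L_f\epsilon U. \tag{11}
$$

*(ii) Consensus for every $\gamma$.* Apply $|a|^{2\gamma}\le|a|^{1+\gamma}+1$ to the entries of $rd_{i,k}$. Since $p/r^2\le n_c$,

$$
\begin{aligned}
\|m_{i,k}\|^2&\le\langle d_{i,k},m_{i,k}\rangle+n_c\\
&\le\langle\nabla f(\bar x_k),m_{i,k}\rangle+\tfrac12\|d_{i,k}-\nabla f(\bar x_k)\|^2+\tfrac12\|m_{i,k}\|^2+n_c .
\end{aligned}
$$

Averaging and using Lemma 1 yields $n_cU\le2J+2R+2\sigma_3^2+2n_c$. Bound $J$ by (11), using $\Delta_T\ge0$ and Jensen's inequality $\mathsf A[\|h_k\|^2]\le n_cU$. After division by $n_c\ge1$,

$$
U\le L_f(\eta+\epsilon)U+4L_f^2X+2\epsilon(\Delta_0+L_f^2\kappa_\delta^2)+2\sigma_3^2+2 .
$$

For $T\ge T_0$, both $L_f\eta$ and $L_f\epsilon$ are at most $1/8$, and (10) gives $4L_f^2X\le(X_0+U)/4$. Hence $U\le U/2+C/2$, so $U\le C$. Now (10) and $X_0\le C$ give (8).

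*(iii) Stationarity and optimality gap for $\gamma=1$.* Here $h_k=\mathbb E_k\bar d_k$. The identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and Lemma 1 give

$$
2J\ge\mathsf A\big[\|\nabla f(\bar x_k)\|^2\big]+\mathsf A\big[\|h_k\|^2\big]-R .
$$

Insert this into (11). Since $L_f\eta\le1$ and $U\le C$,

$$
2\epsilon\Delta_T+\mathsf A\big[\|\nabla f(\bar x_k)\|^2\big]\le(2\Delta_0+L_fC)\epsilon+R\le3L_fC\epsilon+2L_f^2X .
$$

Both terms on the left are nonnegative, so (8) gives (9). For $T>n^3/p$, the square root in the bound on $\Delta_T$ is less than one, which gives (7b). ∎

**Remark 1.** The threshold $T_0$ serves to make the constants uniform in $n$ and $p$. It plays the role of the requirement in [1, Lemma 4] that $\beta$ be large enough. The condition $T>n^3/p$ alone cannot give such uniformity. Take $\gamma=1$, $n=2$, $n_c=T=1$, $p>8$, $F_i=\|x\|^2/2$ and $x_{i,0}=0$. Use Option 1 with the largest permitted $\delta$. Every entry of $d_{i,0}$ equals $\delta/2$, so $\Delta_1\ge p\delta^2/8=\kappa_\delta^2\sqrt{p/2}\,/8$, which is unbounded in $p$.

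## IV. The Case $\gamma<1$

### A. A counterexample

**Theorem 2.** *Let $\gamma\in[\frac12,1)$, $p=1$ and $n\ge3$. Fix any connected graph and any $\kappa_1,\kappa_2,\kappa_\delta$ allowed by (6). There exist deterministic convex costs satisfying Assumptions 2–5, a common starting point, and constants $\mu,\nu>0$, all independent of $T$, such that for every $T\ge1$ and both options,*

$$
\frac1T\sum_{k<T}|f'(\bar x_k)|^2=\mu^2,\qquad f(\bar x_T)-f^*\ge\mu\nu\sqrt{nT}.
$$

*In particular, (7a) and (7b) are false.*

*Proof.* Choose $q$ with $n-1<q<(n-1)^{1/\gamma}$. Put $c_1=q$ and $c_2=\dots=c_n=-1$. Then

$$
\mu:=\frac1n\sum_ic_i>0,\qquad \nu:=-\frac1n\sum_i\sigma(c_i,\gamma)>0 .
$$

For example, when $n=3$ and $\gamma=\frac12$, one may take $(c_1,c_2,c_3)=(3,-1,-1)$.

Let $\phi(x)=x^2/2$ for $|x|\le1$ and $\phi(x)=|x|-\frac12$ otherwise. This is the Huber function, also used in [11] to show divergence under a biased oracle. Define

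$$
F_i(x)=\mu\phi(x)+(c_i-\mu)x .
$$

Then $f=\mu\phi$ and $f^*=0$. The assumptions hold with $L_f=\mu$, $\zeta=0$ and $\sigma_2=\max_i|c_i-\mu|$. On $[1,\infty)$, the function $F_i$ is affine with slope $c_i$. Start every agent at

$$
x^\circ=1+\kappa_\delta+3n^{3/2}/\kappa_2 .
$$

First run (5) with the constant inputs $u_{i,k}=\sigma(c_i,\gamma)$. The mean is then $\bar x_k=x^\circ+k\eta\nu$. We have $\|\boldsymbol u_k\|^2=q^{2\gamma}+n-1<n^2$ and $\eta^2T=n$. Lemma 2 therefore gives $|x_{i,k}-\bar x_k|\le3n^{3/2}/\kappa_2$, and so $x_{i,k}\ge1+\kappa_\delta$, for all $k<T$.

Since $\delta_{i,k}\le\kappa_\delta$, all query points along this trajectory lie in $[1,\infty)$. There both options return exactly $g^e_{i,k}=c_i$. By induction on $k$, this trajectory is the trajectory of ZODIAC-PB. Finally, $f'(\bar x_k)=\mu$ for all $k$, and $f(\bar x_T)=\mu(x^\circ-\frac12+\nu\sqrt{nT})$. ∎

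**Remark 2.** The argument in [1] breaks at steps (b), (j) and (m) of its appendix. These steps replace $\sigma(g^e_{i,k},\gamma)$, or its conditional mean, by the corresponding quantity for $g^e_{i,k}$.

### B. Stationarity up to an error floor

The estimates of Section III also give a valid replacement for (7a).

**Theorem 3.** *Under Assumptions 1–5 and (6), for every $\gamma\in[\frac12,1]$,*

$$
\mathsf A\big[\|\nabla f(\bar x_k)\|_{1+\gamma}^{1+\gamma}\big]\le6p^{(1-\gamma)/2}\sigma_3^{1+\gamma}+\mathcal O\big(T^{-(1+\gamma)/4}\big),
$$

*where the implied constant may also depend on $n$ and $p$.*

*Proof.* For real $a$ and $d$, we have $|\sigma(a,\gamma)-\sigma(d,\gamma)|\le2^{1-\gamma}|a-d|^\gamma$. Thus

$$
|a|^{1+\gamma}\le a\,\sigma(d,\gamma)+2^{1-\gamma}|a|\,|a-d|^\gamma .
$$

Apply Young's inequality with exponents $1+\gamma$ and $(1+\gamma)/\gamma$. Since $2^{(1-\gamma^2)/\gamma}\le3$,

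$$
|a|^{1+\gamma}\le\tfrac{1+\gamma}\gamma\,a\,\sigma(d,\gamma)+3|a-d|^{1+\gamma}.
$$

Use this on the entries of $\nabla f(\bar x_k)$ and $d_{i,k}$, and note that $\sigma(d_{i,k},\gamma)=r^{1-\gamma}m_{i,k}$. Hölder's inequality and Lemma 1 give

$$
\mathsf A\big[\|\nabla f(\bar x_k)\|_{1+\gamma}^{1+\gamma}\big]\le\tfrac{1+\gamma}\gamma\,r^{1-\gamma}J+3p^{(1-\gamma)/2}(2R+2\sigma_3^2)^{(1+\gamma)/2}.
$$

By (8), (11) and $U\le C$, both $J$ and $R$ are bounded above by $\mathcal O(T^{-1/2})$. Subadditivity of $a\mapsto a^{(1+\gamma)/2}$ finishes the proof. ∎

**Remark 3.** For $\gamma<1$, the order $\sigma_3^{1+\gamma}$ of the floor cannot be improved. Multiply the costs in Theorem 2 by $\theta\in(0,1]$. The same proof gives $f'(\bar x_k)=\theta\mu$ for all $k$, while $\sigma_3$ is also proportional to $\theta$.

## V. Conclusions

The consensus bound of [1, Theorem 1] holds for all $\gamma\in[\frac12,1]$. Its stationarity and optimality-gap bounds hold under the stated assumptions if and only if $\gamma=1$. The valid statements follow from a finite-difference estimate, two scalar contractions and one descent inequality. For $\gamma<1$, exact convergence requires further assumptions or a modified algorithm, such as the one in [10].
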